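# Offline Reinforcement Learning with Gradient Bonuses: Which Models Need Uniform Coverage?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Pessimistic fitted Q-learning* (PFQL) measures uncertainty by the size of the model's gradient in the inverse Fisher norm. For linear models this bonus is valid for every data distribution. For differentiable models, the guarantee of Yin, Wang and Wang requires uniform coverage. We ask for which models that requirement can be dropped, and we answer the question for all smooth models, near every point of an open dense set.

Exactly two kinds qualify: *flat* models, whose level sets become hyperplanes after a change of parameters, and *thin* models, whose level sets form a two-parameter family. For these, PFQL satisfies its instance-dependent bound with no coverage assumption, burn-in or higher-order term. For all other models, no algorithm attains the Fisher-information bound, and PFQL is inconsistent even on noiseless expert data. Every fully connected tanh network with at least two inputs is in the second case, on every open set of weights.

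## 1 Introduction

*Offline reinforcement learning* seeks a good policy from data that may cover only part of the environment. Pessimistic algorithms handle this by subtracting an uncertainty bonus from the estimated values. For linear models, an elliptical bonus works whatever the behavior policy is (Jin et al., 2021).

Yin, Wang and Wang (2022) extend this design to a differentiable model $f(\theta,x)$, using the gradient $g=\nabla_\theta f$ as the feature vector. Their analysis assumes that the data identify the parameter uniformly, and they leave the relaxation of this assumption open. Since pessimism is meant for poorly covered data, we ask:

> *For which models is the gradient bonus valid under every data distribution?*

The answer depends only on the level sets $\{\theta:f(\theta,x)=y\}$. Throughout, $U\subset\mathbb R^d$ and $\Omega\subset\mathbb R^m$ are open, and $f:U\times\Omega\to\mathbb R$ is $C^\infty$.

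**Definition 1.1 (Flat and thin models).** Consider a point $(\theta_0,x_0)$ with $g\ne0$.

- The model is *flat* there if, on a neighborhood, one smooth change of the parameter $\theta$ turns all level sets into pieces of hyperplanes.
- It is *thin* there if, on a neighborhood, $J(\theta,\tau(x,f(\theta,x)))=0$ for a smooth map $\tau$ into $\mathbb R^2$ and a smooth function $J$ with $\nabla_\theta J\neq0$.

Points near which $g\equiv0$ also count as flat.

**What do these classes contain?**

- Generalized linear models (GLMs) are flat wherever their gradient is nonzero. So are ratios $\langle u,x\rangle/\langle w,x\rangle$ with $\theta=(u,w)$.
- Every model with a scalar input is thin wherever its gradient is nonzero: take $\tau=(x,y)$ and $J=f(\theta,x)-y$. Such a model need not be flat, as $\theta_1+\theta_2e^{\theta_3x}$ shows (Appendix F).

### 1.1 Related works

**Offline RL with function approximation.** Di et al. (2024) improve the dimension dependence of Yin et al. and allow general classes, using a different bonus. They also assume uniform coverage. Xie et al. (2021) need only single-policy coverage, but optimize over a version space. Neural tangent analyses justify gradient bonuses when the width grows with the sample size (Zhou et al., 2020; Nguyen-Tang et al., 2022). Here the model is fixed.

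**Nonlinear regression and approximation.** It is classical that curvature and non-identifiability can invalidate linearized inference for a given design (Bates and Watts, 1980; Pronzato and Pázman, 2013). Kuzborskij and Abbasi-Yadkori (2025) bound the fluctuation of a nonlinear predictor by a weighted gradient norm, leaving its bias aside. Our secant condition is a quantitative form of conditions of Krabs (1967) and Chew and Choo (1984). The differential inequality used to verify it is modeled on generalized self-concordance (Bach, 2010).

**Projective geometry.** Pirio (2008) and Goldberg and Lychagin (2008) characterize linearizable webs through a projective connection and its curvature. Merkulov and Pedersen (1997) construct such connections for families of compact complex hypersurfaces. Guo et al. (2026) deduce flatness from an abundance of totally geodesic surfaces. We follow the same classical route, due to Douglas and Weyl. In our setting, both the connection and its flatness have to be derived from a statistical property.

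| Result | Model | Coverage | Conclusion |
|---|---|---|---|
| Jin et al. (2021) | linear | none | elliptical bound |
| Yin et al. (2022) | differentiable | uniform | gradient bound after burn-in |
| Di et al. (2024) | general | uniform | $D^2$-divergence bound after burn-in |
| Theorems 3.1, 3.2 | flat or thin (locally) | none | gradient bound for all $K$ |
| Theorems 4.2, 4.3 | all others (locally) | none | gradient bound is impossible |

### 1.2 Our contribution

We classify the smooth models for which PFQL needs no coverage. The classification assumes neither analyticity nor identifiability, and it holds for all $d$ and $m$. On the positive side, we obtain coverage-free guarantees beyond GLMs. On the negative side, we show that the failure occurs in arbitrarily small parameter sets, and that no bonus multiplier of order $o(\sqrt K)$ repairs it.

## 2 Preliminaries

**Episodic Markov decision process.** The horizon is $H$, rewards lie in $[0,1]$, and $\mathcal P_hV(s,a)=\mathbb E[r_h+V(s_{h+1})\mid s,a]$. A policy $\pi$ has value $v^\pi$ and occupancy measures $d_h^\pi$. The data are $K$ independent episodes of a behavior policy $\mu$.

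**Function class.** Fix compact sets $\Theta\subset U$ and $\Psi\subset\Omega$, and a feature map $\phi:\mathcal S\times\mathcal A\to\Psi$. Write $x_h=\phi(s_h,a_h)$, and write $x_h^k$ for its value in episode $k$. Choose $C_\Theta,\kappa_1,\kappa_2\geq1$ such that, on $\Theta\times\Psi$, we have $\|\theta\|\le C_\Theta$ and $\|g\|\le\kappa_1$, and $f$ and $g$ are respectively $\kappa_1$- and $\kappa_2$-Lipschitz in $\theta$. Put
$$\Sigma_h(\theta)=\sum_{k=1}^K g(\theta,x_h^k)g(\theta,x_h^k)^\top+\lambda I,\qquad\lambda>0.$$

**PFQL (Yin et al., 2022).** Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\widehat\theta_h\in\arg\min_{\theta\in\Theta}\sum_k\big[f(\theta,x_h^k)-r_h^k-\widehat V_{h+1}(s_{h+1}^k)\big]^2+\lambda\|\theta\|^2,$$
$$\Gamma_h=\beta\|g(\widehat\theta_h,\phi)\|_{\Sigma_h(\widehat\theta_h)^{-1}},\qquad \widehat Q_h=\min\{f(\widehat\theta_h,\phi)-\Gamma_h,\ H-h+1\}^+ .$$
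The policy $\widehat\pi_h$ is greedy for $\widehat Q_h$, and $\widehat V_h=\max_a\widehat Q_h$.

### 2.1 Assumptions

Let $\mathcal V_{H+1}=\{0\}$. For $h\le H$, let $\mathcal V_h$ consist of the functions
$$\max_a\min\{f(\theta,\phi)-\|Ag(\theta,\phi)\|,\ H-h+1\}^+,\qquad \theta\in\Theta,\ A\in\mathbb R^{d\times d}.$$

**Assumption 2.1 (Realizability and completeness).** We have $|f|\le H$ on $\Theta\times\Psi$, and $Q_h^\star=f(\theta_h^\star,\phi)$ for some $\theta_h^\star\in\Theta$. For each $V\in\mathcal V_{h+1}$, there is $\theta\in\Theta$ with $\mathcal P_hV=f(\theta,\phi)$.

Yin et al. require completeness for all $V$ with $\|V\|_\infty\le H$. Our version is weaker, and for $H=1$ it reduces to realizability. Their *uniform coverage*, which we do not assume, asks that for all $\theta,\theta'\in\Theta$,
$$\mathbb E_{\mu}(f(\theta,x_h)-f(\theta',x_h))^2\ge\kappa\|\theta-\theta'\|^2,\qquad \mathbb E_{\mu}\,g(\theta,x_h)g(\theta,x_h)^\top\succ\kappa I.$$
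We replace it by a property that does not involve the data.

**Definition 2.2 (Secant condition).** The class satisfies the secant condition with constant $\rho\ge1$ if, for all $\theta,\theta'\in\Theta$, there is a vector $v$ with $\rho^{-1}\|\theta'-\theta\|\le\|v\|\le\rho\|\theta'-\theta\|$ and
$$\rho^{-1}|\langle g(\theta,x),v\rangle|\le|f(\theta',x)-f(\theta,x)|\le\rho|\langle g(\theta,x),v\rangle|\qquad\text{for all }x\in\Psi.$$

A GLM with link $\sigma$ satisfies it with $v=\theta'-\theta$ and $\rho=\sup|\sigma'|/\inf|\sigma'|$.

**Example 2.3 (Linear MDP with unknown normalization).** Let $\phi$ take values in a probability simplex. Suppose the law of $(r_h,s_{h+1})$ is proportional to $\sum_j\phi_j(s,a)\omega_{h,j}$, where the unknown measures $\omega_{h,j}$ have masses in $[1,B]$. Then Assumption 2.1 holds for $f=\langle u,x\rangle/\langle w,x\rangle$ with $1\le w_j\le B$ and $0\le u_j\le Hw_j$. Moreover,
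$$f(\theta',x)-f(\theta,x)=\frac{\langle w,x\rangle}{\langle w',x\rangle}\langle g(\theta,x),\theta'-\theta\rangle,$$
so the secant condition holds on all of $\Theta$ with $\rho=B$.

## 3 Flat and Thin Models Need No Coverage

Let $\iota=\log(dHK\rho\kappa_1\kappa_2C_\Theta(\lambda+\lambda^{-1})/\delta)$.

**Theorem 3.1.** Suppose Assumption 2.1 and the secant condition hold. Take $\beta=c\rho^2(dH\sqrt\iota+\sqrt\lambda C_\Theta)$, where $c$ is a large absolute constant. For every $\mu$ and every $K\geq 1$, the following hold with probability $1-\delta$.

**(a)** For all policies $\pi$,
$$v^\pi-v^{\widehat\pi}\le2\beta\sum_{h=1}^H\mathbb E_\pi\|g(\widehat\theta_h,x_h)\|_{\Sigma_h(\widehat\theta_h)^{-1}}.$$

**(b)** For all $\pi$ with $d_h^\pi\ll d_h^\mu$, writing $C^\pi=\max_h\mathbb E_{\mu}(d_h^\pi/d_h^\mu)^2$,
$$v^\pi-v^{\widehat\pi}\le O\Big(\beta H\sqrt{C^\pi d\,(1+\kappa_1^2d\iota/\lambda)/K}\Big).$$

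**(c)** Suppose $\mathbb E_\mu\, g(\theta_h^\star,x_h)g(\theta_h^\star,x_h)^\top\succeq\kappa I$ for all $h$, with $0<\kappa\le1$. If $\sqrt K\ge256\rho^2\beta H\kappa_1^2\kappa_2/\kappa^2$, then
$$v^\star-v^{\widehat\pi}\le3\beta\sum_{h=1}^H\mathbb E_{\pi^\star}\|g(\theta_h^\star,x_h)\|_{\Sigma_h(\theta_h^\star)^{-1}}+\frac{96\rho^2\beta^2H^2\kappa_1\kappa_2}{\kappa^{3/2}K}.$$

**Comparing to Yin et al. (2022).** For their choice of $\lambda$, part (a) is the leading term of their Theorem 3.2, up to $\rho^2$ and logarithms. The coverage assumption, the burn-in and the remainder are all gone. Part (c) gives their second bound using Fisher information at the true parameter only.

Let $\mathcal G\subset U\times\Omega$ be the open set of points at which $f$ is flat or thin.

**Theorem 3.2.** Every point of an open dense subset of $\mathcal G$ has a neighborhood in which all compact sets $\Theta\times\Psi$ satisfy the secant condition with $\rho=2$.

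The proofs are in Appendices B and C.

## 4 All Other Models Need Coverage

A *box* is a product $U_0\times\Omega_0$ of nonempty connected open sets. Its *rank* is
$$n=\max_{\theta\in U_0}\dim\operatorname{span}\{g(\theta,x):x\in\Omega_0\}.$$
Thus $n=d$ unless some parameters are redundant.

**Definition 4.1 (Twins).** Parameters $\theta^+,\theta^-\in U_0$ are *twins* on the inputs $x_1,\dots,x_n\in\Omega_0$ if:

1. $f(\theta^+,x_i)=f(\theta^-,x_i)$ for all $i$;
2. for each sign, the $n$ gradients $g(\theta^\pm,x_i)$ are linearly independent;
3. the vectors $\nabla_xf(\theta^+,x_1)$ and $\nabla_xf(\theta^-,x_1)$ are independent, and $\nabla_xf(\cdot,x_1)\ne0$ almost everywhere on $U_0$.

Twins are *dense* in the box if such parameters and inputs can be found in each of its sub-boxes.

Data on these inputs cannot separate the twins, although the gradient bonus tends to zero at both.

**Theorem 4.2.** Every point of an open dense subset of $(U\times\Omega)\setminus\overline{\mathcal G}$ lies in a box in which twins are dense.

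Theorems 3.2 and 4.2 together cover an open dense subset of $U\times\Omega$.

**Theorem 4.3.** Let $\Theta\times\Psi$ be a compact subset of a box in which twins are dense, and suppose $0<f<1$ at some interior point of $\Theta\times\Psi$. There is $c_0>0$ such that each statement below holds for some pair of finite, realizable MDPs with $H=1$ and deterministic rewards. The MDPs and behavior policies do not depend on $K$.

**(a) No algorithm attains the Fisher bound.** In both MDPs, with probability tending to one,
$$\mathbb E_{\pi^\star}\|g(\theta^\star,\phi)\|_{\Sigma_1(\theta^\star)^{-1}}=O(K^{-1/2}).$$
Yet for every $K$, every algorithm has suboptimality at least $c_0$, with probability at least $1/2$, in one of them. If $n=d$, both have nonsingular Fisher information at $\theta^\star$.

**(b) PFQL fails on expert data.** In both MDPs, $\mu=\pi^\star$. Yet for any $\beta=o(\sqrt K)$ and $\lambda=o(K)$, PFQL has suboptimality at least $c_0$, with probability at least $1/2-o(1)$, in one of them.

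**Corollary 4.4 (Neural networks).** Let $f$ be a fully connected tanh network with biases, a linear output and at least one hidden layer. If $m\ge2$, twins are dense in $\mathbb R^d\times\mathbb R^m$, whatever the depth and widths. If $m=1$, the network is thin everywhere.

**The role of the feature dimension.** Yin et al. observe that their bounds do not depend on $m$. Without uniform coverage, $m$ decides whether the bonus of a network is locally valid at all.

### 4.1 Sketch of the Analysis

Fix $\theta$ and a direction $v$, and consider the inputs at which $\langle g,v\rangle=0$. If $\nabla_\theta^2f[v,v]$ is not a linear function of $g$ on these inputs, then some finite evaluation map has a fold. The two sheets of the fold are twins.

If there are no folds, each direction $v$ has an acceleration $\Xi(v)$ that accounts for the second derivative. When the gradient directions trace a curve, this forces the model to be thin. When they sweep out at least a surface, we show that $\Xi$ is quadratic. It then defines a connection for which all level sets are totally geodesic. The Weyl curvature of this connection vanishes, so the model is flat. Appendix D gives the proof.

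## 5 Conclusion, Limitation and Future Directions

Near a generic point, the gradient bonus is valid without coverage exactly when the model is flat or thin. Theorem 3.1 and Corollary 4.4 apply to large parameter sets, but the classification itself is local. It omits a nowhere dense set, and it uses $C^\infty$ smoothness where Yin et al. assume three derivatives in $\theta$. The hard data distributions are chosen adversarially, and we do not quantify $c_0$. It would be useful to know how $c_0$, and the sample size at which the failure appears, depend on the width of a network.

# Appendix

## A Some basic constructions

For a given $\theta$, write
$$\ell_v(x)=\langle g(\theta,x),v\rangle,\qquad Q_v(x)=\nabla_\theta^2f(\theta,x)[v,v],\qquad \nu=\operatorname{rank}[g,\partial_{x_1}g,\dots,\partial_{x_m}g].$$
We repeatedly use one consequence of uniqueness for linear ODEs. If a smooth family of subspaces has constant dimension and is closed under differentiation in a variable, then it does not depend on that variable.

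### A.1 Regular boxes

Call a box *regular* if:

- the span of all derivatives $\partial_x^\alpha g$, $|\alpha|\ge0$, has constant dimension and does not depend on $x$;
- $\nu$ is constant;
- $g$ never vanishes if $\nu\ge1$, and $\nabla_xf$ never vanishes if $\nu\ge2$.

Regular boxes cover an open dense set. Indeed, both dimensions are bounded and lower semicontinuous, so they are locally constant on an open dense set. There the span is closed under $\partial_x$, so it does not depend on $x$. Finally, $g\equiv0$ on an open set forces $\nu=0$, and $\nabla_xf\equiv0$ forces $\nu\le1$.

All sub-boxes of a regular box are regular and have the same rank $n$, namely the dimension of that span. Choose $n$ inputs with independent gradients, and use the values of $f$ at them as the first $n$ local coordinates for $\theta$. Then $f$ does not depend on the remaining coordinates.

Flatness, thinness and twins are unaffected by changing coordinates or by adding or deleting unused ones. So **on a regular box we may assume $n=d$**. In that case, no $\ell_v$ with $v\ne0$ vanishes to infinite order at any point.

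If $\nu\le1$, then $n\le1$, and the model is flat.

### A.2 Level sets as graphs

Where $g_d\neq0$, write $\theta=(\bar\theta,\theta_d)$. The level set indexed by $z=(x,y)$ is locally a graph $\theta_d=\Phi(\bar\theta,z)$. Implicit differentiation gives
$$\partial_i\Phi=-g_i/g_d,\qquad \nabla^2_{\bar\theta}\Phi[\bar v,\bar v]=-Q_v/g_d\quad\text{when }\ell_v=0.\tag{1}$$
Varying $x$ with $\theta$ fixed is the same as varying $z$ with $\bar\theta$ and $\Phi$ fixed. Hence
$$E=\operatorname{span}\{d_z\Phi,\ d_z\partial_i\Phi\ (i<d)\}$$
has dimension $\nu$. By solving $J=0$ for $\theta_d$, we see that thinness means that $\Phi$ depends on $z$ only through some $\tau(z)\in\mathbb R^2$. In particular, **thinness implies $\nu\le2$**.

**Lemma A.1.** A regular box with $n=d$ and $\nu=2$ contains a box on which, after permuting coordinates,
$$g=g_d\,\gamma(\theta,t),\qquad t=g_1/g_d,\qquad\nabla_xt\ne0,$$
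and $\gamma,\partial_t\gamma,\dots,\partial_t^{d-1}\gamma$ are independent. At any point of this smaller box:

1. If $f$ is thin, there are smooth quadratic forms $S(\theta,t)$ such that, nearby, $Q_v=g_dS(\theta,t)[v]$ whenever $\ell_v=0$.
2. If $f$ is not thin, there are nearby $\theta,x,x'$ with the same value of $t$ for which the forms $Q_v(x)/g_d(\theta,x)$ and $Q_v(x')/g_d(\theta,x')$ differ on $\gamma(\theta,t)^\perp$.
3. If $\nabla_xf$ is parallel to $\nabla_xt$ on a neighborhood, then $f$ is thin.

*Proof.* The map $x\mapsto g/g_d$ has rank one, which gives $t$ and $\gamma$. Let $k$ be the largest integer such that $\gamma,\dots,\partial_t^{k-1}\gamma$ are independent somewhere. Near that point their span is closed under $\partial_t$, so $k=n=d$.

The space $E$ is spanned by $d_z\Phi$ and $d_z\partial_1\Phi$. If $f$ is thin, then $E=\operatorname{span}(d\tau_1,d\tau_2)$, which does not depend on $\bar\theta$. Conversely, if $E$ does not depend on $\bar\theta$, then $\Phi$ factors through the submersion $\tau=(\Phi,\partial_1\Phi)(\bar\theta_0,\cdot)$.

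So thinness is equivalent to $d_z\partial_i\partial_j\Phi\in E$ for all $i,j$. This says that $\nabla^2_{\bar\theta}\Phi$ is locally a function of $(\theta,t)$. Together with (1), it proves claims 1 and 2.

In claim 3 we have $dy\in E$. Since $\nabla_xf\ne0$, it follows that $E=\operatorname{span}(dy,d_z\Phi)$, which is closed under each $\partial_i$. ∎

## B Proof of Theorem 3.1

Define the metric
$$D_h(\theta,\theta')^2=\sum_k\big(f(\theta,x_h^k)-f(\theta',x_h^k)\big)^2+\lambda\|\theta-\theta'\|^2.$$
The vector $v$ in Definition 2.2 satisfies $\|v\|_{\Sigma_h(\theta)}\le\rho D_h(\theta,\theta')$. Therefore
$$|f(\theta',x)-f(\theta,x)|\le\rho^2D_h\,\|g(\theta,x)\|_{\Sigma_h(\theta)^{-1}},\qquad \|\theta'-\theta\|\le\frac{\rho^2D_h}{\sqrt{\lambda_{\min}(\Sigma_h(\theta))}}.\tag{2}$$

**Step 1: part (a).** For fixed $\theta\in\Theta$ and $V\in\mathcal V_{h+1}$, put
$$\Delta_k=f(\theta,x_h^k)-\mathcal P_hV(s_h^k,a_h^k),\qquad \xi_k=r_h^k+V(s_{h+1}^k)-\mathcal P_hV(s_h^k,a_h^k),$$
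and $X=\sum_k(4\xi_k\Delta_k-\Delta_k^2)$. Given $(s_h^k,a_h^k)$, the variable $\xi_k$ is centered and lies in an interval of length $H$. Hoeffding's lemma gives $\mathbb Ee^{X/(2H^2)}\le1$.

Changing $f(\theta,\cdot)$ and $V$ by $1/K$ in sup norm changes $X$ by at most $32H$. The function $\widehat V_{h+1}$ belongs to $\mathcal V_{h+1}$ with $\|A\|_F\le\beta\sqrt{d/\lambda}$. Such functions are $\kappa_1$-Lipschitz in $A$, and $(\kappa_1+\kappa_2\beta\sqrt{d/\lambda})$-Lipschitz in their parameter. So the relevant pairs $(\theta,V)$ have a $1/K$-net of log-size $O(d^2(\iota+\log c))$. With probability $1-\delta/2$, we get $X\le O(d^2H^2(\iota+\log c))$ for all these pairs and all $h$.

Let $f(\theta_h^\circ,\phi)=\mathcal P_h\widehat V_{h+1}$. Comparing the regression objective at $\widehat\theta_h$ and $\theta_h^\circ$ gives $\sum_k\Delta_k^2\le X+2\lambda C_\Theta^2$ for the pair $(\widehat\theta_h,\widehat V_{h+1})$. For large $c$, this yields
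$$\rho^2D_h(\widehat\theta_h,\theta_h^\circ)\le\beta.$$
By (2), $|f(\widehat\theta_h,\phi)-\mathcal P_h\widehat V_{h+1}|\le\Gamma_h$. Lemma G.1 now gives (a).

**Step 2: part (b).** For i.i.d. $Y_k\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Hence $K\mathbb EY\le2\sum_kY_k+2\log(1/\delta')$ with probability $1-\delta'$. Apply this to $\langle g(\theta,x_h),u\rangle^2/\kappa_1^2$, over a $1/(\kappa_2K)$-net of parameters $\theta$ and unit vectors $u$. With probability $1-\delta/2$, for all $\theta$ and $h$,
$$K\,\mathbb E_\mu\, g(\theta,x_h)g(\theta,x_h)^\top\preceq2\Sigma_h(\theta)+O(\kappa_1^2d\iota)I.\tag{3}$$
Since $I\preceq\Sigma_h(\theta)/\lambda$, taking traces gives
$$\mathbb E_\mu\|g(\theta,x_h)\|^2_{\Sigma_h(\theta)^{-1}}=O\big(d(1+\kappa_1^2d\iota/\lambda)/K\big).$$
Part (b) follows from (a) and Cauchy–Schwarz.

**Step 3: part (c).** By (3) and the condition on $K$, we have $\Sigma_h(\theta_h^\star)\succeq(\kappa K/4)I$. We prove $\Sigma_h(\widehat\theta_h)\succeq\Sigma_h(\theta_h^\star)/2$ by backward induction.

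If this holds at all later steps, their bonuses are at most $3\beta\kappa_1/\sqrt{\kappa K}$. Lemma G.1 then gives $\|\widehat V_{h+1}-V^\star_{h+1}\|_\infty\le6H\beta\kappa_1/\sqrt{\kappa K}$. By the triangle inequality through $\theta_h^\circ$,
$$D_h(\widehat\theta_h,\theta_h^\star)\le\beta+6H\beta\kappa_1/\sqrt\kappa+2\sqrt\lambda C_\Theta\le8H\beta\kappa_1/\sqrt\kappa.$$
Applying (2) at $\theta_h^\star$ gives $\|\widehat\theta_h-\theta_h^\star\|\le\varepsilon:=16\rho^2H\beta\kappa_1/(\kappa\sqrt K)$. The two Gram matrices therefore differ by at most $2K\kappa_1\kappa_2\varepsilon\le\kappa K/8$, which closes the induction. Finally,
$$\|g(\widehat\theta_h,x)\|_{\Sigma_h(\widehat\theta_h)^{-1}}\le\sqrt2\,\|g(\theta_h^\star,x)\|_{\Sigma_h(\theta_h^\star)^{-1}}+3\kappa_2\varepsilon/\sqrt{\kappa K}.$$
Substituting this into (a) proves (c). ∎

## C Proof of Theorem 3.2

Consider the following *curvature condition*: for every $\theta$ and $v$, there is $u$ with
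$$\|u\|\le L\|v\|^2,\qquad |Q_v(x)-\ell_u(x)|\le L\|v\|\,|\ell_v(x)|\quad\text{for all }x.\tag{4}$$
A change of coordinates adds a term of the form $\ell_u$ to $Q_v$. So (4) is locally independent of coordinates, up to the value of $L$. It is also unaffected by unused coordinates.

**Lemma C.1.** Suppose $\operatorname{diam}\Theta\le1/(8L)$. Suppose also that (4) holds for $x\in\Psi$ and all $\theta$ within distance $5\operatorname{diam}\Theta$ of $\Theta$. Then the secant condition holds with $\rho=2$.

*Proof.* Fix $\epsilon>0$. For unit $v$, a solution $u$ of (4) remains a solution at nearby $(\theta,v)$, up to an additive error $\epsilon$ in the second inequality. The conditions on $u$ are convex. A partition of unity therefore gives a smooth approximate solution $u(\theta,v)$. Extend it to be homogeneous of degree two in $v$; the extension is locally Lipschitz.

Let $w=\theta'-\theta$. For $\|v\|\le2\|w\|$, solve
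$$\ddot\eta=-u(\eta,\dot\eta),\qquad\eta(0)=\theta,\qquad\dot\eta(0)=v.$$
On $[0,1]$ the speed is at most $\|v\|/(1-L\|v\|)\le2\|v\|$. So the path stays where (4) holds, and
$$\|\eta(1)-\theta-v\|\le2L\|v\|^2\le\|v\|/2.$$
The continuous map $v\mapsto w-(\eta(1)-\theta-v)$ sends the ball of radius $2\|w\|$ into itself. Brouwer's theorem gives a $v$ with $\eta(1)=\theta'$ and $\frac23\|w\|\le\|v\|\le2\|w\|$.

For $x\in\Psi$, the function $\psi(t)=f(\eta(t),x)$ satisfies $|\psi''|\le|\psi'|/2+O(\epsilon)$. Grönwall's inequality gives $|\psi'(t)-\psi'(0)|\le(e^{t/2}-1)|\psi'(0)|+O(\epsilon)$. Integrating,
$$|f(\theta',x)-f(\theta,x)-\ell_v(x)|\le0.3\,|\ell_v(x)|+O(\epsilon).$$
Let $\epsilon\to0$ along a subsequence on which $v$ converges. ∎

It remains to find, inside each regular box in $\mathcal G$, a sub-box on which (4) holds. The case $g\equiv0$ is trivial. Otherwise, by splitting $v$ along $g$ and $g^\perp$, we see that any quadratic form $A$ vanishing on $g^\perp$ satisfies
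$$|A[v]|\le2\|A\|\,\|v\|\,|\langle g,v\rangle|/\|g\|.\tag{5}$$

**Flat case.** In the flattening coordinates, $Q_v=0$ whenever $\ell_v=0$. So (5) gives (4) with $u=0$.

**Thin case.** We may assume $\nu=2$ and apply Lemma A.1 near a point with coordinates $(\theta_0,t_0)$. By (5), $|Q_v-g_dS[v]|=O(\|v\|\,|\ell_v|)$. It therefore suffices to find, for unit $v$, a bounded $u$ with
$$S(\theta,t)[v]-\langle\gamma(\theta,t),u\rangle=O(|\langle\gamma(\theta,t),v\rangle|).\tag{6}$$

Fix a unit vector $v_0$. The function $\langle\gamma(\theta_0,\cdot),v_0\rangle$ vanishes at $t_0$ to some order $k$, with $0\le k\le d-1$. Use Lemma G.2 to divide $S[v]$ and each $\gamma_i$ by $\langle\gamma,v\rangle$, treating $(\theta,v)$ as parameters.

At $(\theta_0,v_0)$, the remainders of the $\gamma_i$ are their Taylor polynomials of degree less than $k$. These span all such polynomials, because $\gamma,\dots,\partial_t^{k-1}\gamma$ are independent. So near $(\theta_0,v_0)$ there is a bounded $u$ for which the remainder of $S[v]-\langle\gamma,u\rangle$ is zero. This proves (6) for $v$ near $v_0$. Compactness of the unit sphere completes the proof. ∎

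## D Proof of Theorem 4.2

We prove that **a regular box disjoint from $\mathcal G$ contains twins**. Applying this to its sub-boxes gives the theorem. By Appendix A, we may assume $n=d$ and $\nu\ge2$.

### D.1 Folds produce twins

**Lemma D.1.** Suppose that, for some $\theta$, some $v\ne0$ and some $x_1,\dots,x_d$:

- the gradients $g(\theta,x_i)$ span $v^\perp$;
- no $u$ satisfies $Q_v(x_i)=\ell_u(x_i)$ for all $i$;
- $\nabla_x\ell_v(x_1)$ and $\nabla_xf(\theta,x_1)$ are independent.

Then there are twins arbitrarily close to $\theta$.

*Proof.* Choose $j$ such that the gradients with $i\ne j$ are independent. The equations $f(\cdot,x_i)=f(\theta,x_i)$ for $i\ne j$ define a curve $\eta(t)$ with $\eta(0)=\theta$ and $\dot\eta(0)=v$.

The function $\psi(t)=f(\eta(t),x_j)$ has $\psi'(0)=0$. Also $\psi''(0)\ne0$, since otherwise $u=-\ddot\eta(0)$ would violate the second hypothesis. So there are arbitrarily small $t_-<0<t_+$ with $\psi(t_-)=\psi(t_+)$ and $\psi'(t_\pm)\neq0$.

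The parameters $\theta^\pm=\eta(t_\pm)$ satisfy conditions 1 and 2 of Definition 4.1. As $t_\pm\to0$,
$$\nabla_xf(\theta^+,x_1)\to\nabla_xf(\theta,x_1),\qquad\frac{\nabla_xf(\theta^+,x_1)-\nabla_xf(\theta^-,x_1)}{t_+-t_-}\to\nabla_x\ell_v(x_1).$$
Together with regularity of the box, this gives condition 3. ∎

### D.2 The case $\nu=2$

Apply Lemma A.1. By its claim 3, we can shrink the box so that $\nabla_xf$ and $\nabla_xt$ are independent. Take $\theta,x,x'$ from claim 2, and let $t_0$ be their common value of $t$.

Choose further values $t_1,\dots,t_{d-2}$, all distinct and close to $t_0$. Divided differences of $\gamma$ converge to multiples of its derivatives. So for each $i$, the vectors $\gamma(t_0),\dots,\gamma(t_{d-2}),\partial_t\gamma(t_i)$ are independent. If $v\neq0$ is orthogonal to all the $\gamma(t_i)$, then $\langle\gamma,v\rangle$ has a simple zero at each $t_i$.

These zeros persist when $v$ is perturbed within $\gamma(t_0)^\perp$. We may therefore also arrange that $Q_v/g_d$ takes different values at $x$ and $x'$. In contrast, every $\ell_u/g_d$ takes equal values there. Lemma D.1 now applies to $x$, $x'$ and one input for each of the other $d-2$ zeros.

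### D.3 The case $\nu\ge3$: two facts about zero sets

Here $d\ge3$. We use two elementary observations.

**(O1)** Let $W$ be a finite-dimensional space of continuous functions on a connected space, with no common zero. If $q$ is continuous and $qW\subset W$, then $q$ is constant. Indeed, by Cayley–Hamilton, $q$ satisfies a polynomial equation, so it takes finitely many values.

**(O2)** In dimension at least two, a homogeneous polynomial map with $P(u)\parallel u$ for all $u$ has the form $b(u)u$ with $b$ polynomial, because $u_jP_i=u_iP_j$. If $P$ is quadratic on $\mathbb R^d$, its divergence is $(d+1)b$. So a divergence-free quadratic map of this kind is zero.

Part 1 of the next lemma is a local, smooth analogue of a consequence of Bertini's theorem.

**Lemma D.2.** Fix $\theta$ and any nonempty open set of inputs in the box. There are a rectangle $B$ in that set and a ball $O\subset\mathbb R^d\setminus\{0\}$ with the following properties. For $v\in O$, the set $Z_v=\{x\in B:\ell_v(x)=0\}$ is a connected graph depending smoothly on $v$. On it, $\nabla_x\ell_v$ and $\nabla_xf$ are independent. Moreover:

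1. If $\ell_w=0$ on $Z_v$, then $w\in\mathbb Rv$.
2. Let $T:\mathbb R^d\to\mathbb R^d$ be a homogeneous polynomial map of degree $p\ge1$. Suppose $\ell_{T(u)}(x)=0$ whenever $x\in Z_v$ and $\ell_u(x)=0$. Then $T(u)\in\operatorname{span}(u,v)$ for all $u$.

*Proof.* At any $x_0$, the map $v\mapsto\nabla_x\ell_v(x_0)$ has rank at least two on $g(\theta,x_0)^\perp$. Choose $v_0$ in this hyperplane whose image is independent of $\nabla_xf$. The implicit function theorem gives $B$ and $O$.

Let $W=\{\ell_u|_{Z_v}:u\in\mathbb R^d\}$. This space has no common zero. It has dimension at least $\nu-1\ge2$, because restricting to $Z_v$ discards only one derivative.

**Part 1.** For $k=1,2$, let $N_k(v)$ be the space of $w$ for which $\ell_w$ vanishes to order at least $k$ along $Z_v$. Each is the common kernel of linear forms that are smooth in $v$. Shrink $O$ so that both have constant dimension. Their elements then extend to smooth local sections.

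Let $w(v)$ be a nowhere zero local section of $N_1$. By repeated use of Hadamard's lemma,
$$\ell_{w(v)}(x)=\ell_v(x)^kq(v,x),\qquad k\ge1,$$
where $q$ is smooth and not identically zero on $\{\ell_v(x)=0\}$. The division stops because $\ell_{w(v)}$ does not vanish to infinite order. Differentiating $k$ times in $v$ gives
$$\ell_{D^kw(v)[u_1,\dots,u_k]}=k!\,q\,\ell_{u_1}\cdots\ell_{u_k}\qquad\text{on }Z_v.\tag{7}$$

Suppose $k\ge2$. Choose $v$ and $a\in W$ such that $qa\ne0$ at some point of $Z_v$. By (7) and (O1), $qa^{k-1}$ is a nonzero constant, and $qa^{k-2}b$ is constant for each $b\in W$. So every $b\in W$ is a multiple of $a$, which contradicts $\dim W\ge2$. Hence $k=1$, and in particular $N_2=0$.

Now (7) and (O1) show that $q(v,\cdot)$ equals a constant $q_0$ on $Z_v$. Then $w(v)-q_0v\in N_2(v)=0$.

**Part 2.** For $x\in Z_v$, the linear form $u\mapsto\ell_u(x)$ divides $\ell_{T(u)}(x)$. Write $\ell_{T(u)}=\ell_u\,b(u,\cdot)$, where $b$ is homogeneous of degree $p-1$ in $u$ and continuous in $x$. Let $W^j$ be the span of products of $j$ elements of $W$. Differentiating $j$ times in $u$, in the direction $w$, gives
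$$\ell_u\,\partial_w^jb+j\,\ell_w\,\partial_w^{j-1}b\in W.$$
By induction, $\ell_u^{j+1}\partial_w^jb\in W^{j+1}$. Taking $j=p-1$, we obtain $\ell_u^p\,b(w,\cdot)\in W^p$ for all $u$ and $w$.

The powers $\ell_u^p$ span $W^p$. So by (O1), $b(w,\cdot)$ is a constant $b(w)$. Part 1 then gives $T(u)-b(u)u\in\mathbb Rv$. ∎

### D.4 The case $\nu\ge3$: no twins implies flatness

Assume that the box has no twins. We will find a flat point in it, which is a contradiction.

**Step 1: a quadratic acceleration.** Fix $\theta$. We claim that there are a homogeneous quadratic map $\Xi:\mathbb R^d\to\mathbb R^d$ and a nonempty open set of inputs on which
$$Q_v(x)=\ell_{\Xi(v)}(x)\qquad\text{whenever }\ell_v(x)=0.\tag{8}$$

Take $O$ from Lemma D.2. For $v\in O$, the space $W$ has dimension $d-1$. If $Q_v|_{Z_v}\notin W$, choose $d$ points of $Z_v$ on which evaluation of $W+\mathbb RQ_v$ is injective. These points satisfy Lemma D.1, so they give twins. Hence $Q_v|_{Z_v}\in W$.

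Rotate coordinates and rescale $O$ so that its center is $(0,\dots,0,1)$. For $v=(\zeta,1)\in O$, there is a unique $G(\zeta)\in\mathbb R^{d-1}$ with $Q_v=\ell_{(G(\zeta),0)}$ on $Z_v$. It is smooth, by Cramer's rule applied to $d-1$ points that move smoothly with $Z_v$.

For $u\in\mathbb R^d$, write $u-u_dv=(\bar u,0)$. If $x\in Z_v$ and $\ell_u(x)=0$, then $x\in Z_{v+s(\bar u,0)}$ for small $s$. So
$$\ell_{(G(\zeta+s\bar u),0)}(x)=Q_{v+s(\bar u,0)}(x),$$
and the right side is quadratic in $s$. Thus Lemma D.2(2) applies to $T(u)=(D^3G(\zeta)[\bar u,\bar u,\bar u],0)$. Comparing last coordinates gives
$$D^3G(\zeta)[a,a,a]\parallel a\qquad\text{for all }a\in\mathbb R^{d-1}.$$

Differentiating in $\zeta$ shows that $D^4G[a,a,a,b]\parallel a$ for all $b$. By (O2), $D^4G[a,a,a,a]=e(a)a$. Differentiating this identity in $a$ gives
$$4D^4G[a,a,a,b]=e(a)b+(\partial_be)(a)\,a.$$
Since $d-1\ge2$, we can take $b$ independent of $a$, and we conclude that $e=0$.

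So $G$ is a polynomial of degree at most three. By (O2), $G(\zeta)=P(\zeta)+q(\zeta)\zeta$, where $\deg P\le2$ and $q$ is a quadratic form. Then
$$(G(\zeta),0)-q(\zeta)v=(P(\zeta),-q(\zeta))$$
extends to a homogeneous quadratic map $\Xi$.

Equation (8) holds for $v$ in an open cone and $x\in Z_v$. These inputs form an open set, since $g\ne0$. For each of them, (8) is a polynomial identity on an open subset of $g^\perp$, so it holds on all of $g^\perp$.

**Step 2: smooth dependence on $\theta$.** Adding $b(v)v$ to $\Xi$, with $b$ linear, preserves (8). So we may take $\Xi$ divergence-free. Let $N$ be the dimension of the space of divergence-free quadratic maps.

For a fixed ball $B$ of inputs, (8) is a linear system for $\Xi$. Its coefficients are smooth in $\theta$ once we write $v$ as the projection of a fixed vector onto $g^\perp$. By Lemma D.2(1), a solution of the homogeneous system has $\Xi(v)\parallel v$ on an open set, and hence everywhere. By (O2), it is zero. So the system has rank $N$ at every $\theta$.

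Solvability therefore means that all $(N+1)$-minors of the augmented system vanish, which is a closed condition on $\theta$. By Step 1, every $\theta$ satisfies this condition for some rational ball $B$. By Baire's theorem, one ball $B$ works for an open set of $\theta$. On that set, $\Xi$ is smooth in $\theta$ by Cramer's rule.

**Step 3: curvature.** Polarize $\Xi$ and define the torsion-free connection $\nabla_XY=DY[X]+\Xi(X,Y)$. Fix $x\in B$, and let $X,Y$ be vector fields tangent to the level sets of $f(\cdot,x)$. Differentiating $\langle g,Y\rangle=0$ and using (8) gives $\langle g,\nabla_XY\rangle=0$. It follows that $R(X,Y)Y$ is also tangent to the level sets, where $R$ is the curvature tensor.

At each $\theta$, apply Lemma D.2(2), with inputs in $B$, to $T(u)=R(u,v)v$. We obtain $R(u,v)v\wedge u\wedge v=0$ for $v$ in an open set, and hence for all $v$. The same identity holds for the Weyl tensor $\mathsf W$ of Lemma G.3.

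For $v\ne0$, the map $u\mapsto\mathsf W(u,v)v$ kills $v$. On $\mathbb R^d/\mathbb Rv$ it has every vector as an eigenvector, so it acts as a scalar. Its trace is zero, so this scalar is zero and $\mathsf W(u,v)v\parallel v$.

For fixed $u$, the quadratic map $v\mapsto\mathsf W(u,v)v$ is divergence-free, because all traces of $\mathsf W$ vanish. By (O2), it is zero. So $\mathsf W$ is alternating in all three arguments, and the Bianchi identity gives $\mathsf W=0$.

Lemma G.3 now provides coordinates in which $\Xi(v)\parallel v$. Equation (8) says that the covariant Hessian of $f(\cdot,x)$ vanishes on its level sets, which is independent of coordinates. In the new coordinates it reads: $Q_v=0$ whenever $\ell_v=0$. The level sets thus have zero second fundamental form, so they are pieces of hyperplanes. ∎

## E Proof of Theorem 4.3

Choose twins in a sub-box of $\Theta\times\Psi$ on which $0<f<1$. Let $F(\theta)=(f(\theta,x_i))_{i\le n}$ and $y=F(\theta^\pm)$.

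The MDP $M^\pm$ has rewards $f(\theta^\pm,\phi)$, and its state is uniform on $\{1,\dots,n\}$. In state $i$, the behavior policy plays an action with feature $x_i$. Only state 1 has further actions. The data have the same law in both MDPs. With probability tending to one, every state appears at least $K/(2n)$ times.

At a regular point $\theta$ of $F$, the definition of the rank gives $g(\theta,x)=\sum_ic_ig(\theta,x_i)$ for some coefficients $c_i$. On the event above, Cauchy–Schwarz yields
$$\|g(\theta,x)\|^2_{\Sigma_1(\theta)^{-1}}\le\frac{2n}{K}\sum_ic_i^2.\tag{9}$$
The coefficients are bounded uniformly over $x\in\Psi$ and over compact sets of regular points.

**Part (a).** By condition 3 of Definition 4.1, there are inputs $z^+,z^-$ near $x_1$ and a number $\Delta>0$ with
$$f(\theta^\pm,z^\pm)\ge y_1+\Delta,\qquad f(\theta^\pm,z^\mp)\le y_1.$$
Add these two actions to state 1. Any output policy gives probability at most $1/2$ to one of them. It therefore loses at least $\Delta/(2n)$ in the corresponding MDP. Since the output has the same law in both MDPs, this happens with probability at least $1/2$ in one of them. The remaining claims follow from (9) and condition 2.

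**Part (b).** We first make $y$ generic. Near a regular point of $F$, every $f(\cdot,x)$ is a function of $F$, and hence so is $\nabla_xf(\cdot,x_1)$. The zero set of the latter is null, so by Fubini its local image under $F$ is null. Together with Sard's theorem, this shows that almost every value is a regular value on whose preimage $\nabla_xf(\cdot,x_1)\neq0$. Since $F$ is open at both twins, we can move them slightly so that $y$ is such a value.

Let $S=F^{-1}(y)\cap\Theta$, and take $\eta\in S$. The nonzero vector $\nabla_xf(\eta,x_1)$ is independent of $\nabla_xf(\theta^s,x_1)$ for at least one sign $s$. So some $z$ near $x_1$ satisfies
$$f(\theta^s,z)<y_1<f(\eta,z).$$
By compactness, there are finitely many pairs $(s_j,z_j)$, a number $0<\Delta<1-y_1$, and a compact neighborhood $S'$ of $S$ in $\Theta$ consisting of regular points, such that
$$f(\theta^{s_j},z_j)\le y_1-\Delta\ \text{ for all }j,\qquad\max_jf(\eta,z_j)\ge y_1+\Delta\ \text{ for all }\eta\in S'.$$
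In $M^s$, add to state 1 the actions $z_j$ with $s_j=s$. The behavior policy is then optimal in both MDPs.

Comparing the regression objective at $\widehat\theta$ and $\theta^+$ gives $\|F(\widehat\theta)-y\|^2\le2n\lambda C_\Theta^2/K\to0$. So for large $K$, we have $\widehat\theta\in S'$ and $f(\widehat\theta,x_1)\le y_1+\Delta/2$. By (9), all bonuses are $o(1)$. This remains true if the additive $\widetilde O(1/K)$ term of Yin et al. is included.

Hence some $z_j$ has a strictly larger $\widehat Q$-value than $x_1$, and PFQL loses at least $\Delta/n$ in $M^{s_j}$. Since $\widehat\theta$ has the same law in both MDPs, the two failure probabilities sum to at least $1-o(1)$. ∎

## F Proof of Corollary 4.4

The output bias ensures $g\ne0$, so the case $m=1$ is immediate. Let $m\ge2$.

By analyticity, all boxes have the same rank. Also, $\nabla_xf(\cdot,x_1)$ is nonzero almost everywhere as soon as it is nonzero somewhere. By Appendix D, it therefore suffices to show that the open set $\mathcal G$ is empty. Let $(w_j,b_j)$ be the weights and biases of the first layer.

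**The network is nowhere thin.** The gradient has components $a$, $ax_1$ and $ax_2$, where $a=\partial f/\partial b_1$ and $x_1,x_2$ are the first two coordinates of $x$. The corresponding minor of $[g,\partial_{x_1}g,\partial_{x_2}g]$ equals $a^3$. So $\nu\ge3$ on a dense set.

**The network is nowhere flat.** Flatness implies (8) by the chain rule, for an open set of $\theta$. We may thus take $\theta$ generic. In particular, $w_1\neq0$, and there is a unit vector $u\perp w_1$ with $\langle w_j,u\rangle\ne0$ for all $j\ge2$.

Let $e$ be the parameter direction that moves $w_1$ along $u$, and let $e_0$ be the direction of the output bias. Substituting $v=e-\ell_e(x)e_0$ in (8) gives
$$Q_e=\big\langle g,\ \Xi(e,e)-2\ell_e\,\Xi(e,e_0)+\ell_e^2\,\Xi(e_0,e_0)\big\rangle.\tag{10}$$
By analyticity, this holds for all $x\in\mathbb R^m$.

Put $x=(z-b_1)w_1/\|w_1\|^2+tu$ and let $t\to\infty$. The first neuron outputs $\tanh z$, while the other first-layer neurons saturate. The network output tends to a bounded function $\psi(z)$.

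For generic $\theta$, the function $\psi$ is nonconstant. Indeed, for each of the finitely many saturation patterns, $\psi'(0)$ is analytic in the later parameters and is positive when the later weights are positive.

For fixed $z$, up to errors exponentially small in $t$,
$$\ell_e=t\psi'(z),\qquad Q_e=t^2\psi''(z),\qquad g=g^0(z)+t\psi'(z)e.$$
Here $g^0$ is bounded on $\mathbb R$, because $z\tanh'z$ is bounded. Comparing the coefficients of $t^2$ in (10) gives
$$\psi''=(\psi')^2\big(\langle g^0,\Xi(e_0,e_0)\rangle-2\langle e,\Xi(e,e_0)\rangle\big).$$

So $|(\log|\psi'|)'|\le M|\psi'|$ for some constant $M$. On a maximal interval where $\psi'\ne0$, the function $\psi$ is monotone and bounded, so the right side is integrable. Hence $|\psi'|$ is bounded away from zero there. The interval must then be all of $\mathbb R$, which makes $\psi$ unbounded. This is a contradiction. ∎

**A thin model that is not flat.** Let $f=\theta_1+\theta_2e^{\theta_3x}$ with $\theta_2\theta_3\ne0$, and substitute $v=(-\theta_2xe^{\theta_3x},0,1)$ in (8). This would express $x^2e^{\theta_3x}$ as a polynomial in $e^{\theta_3x}$ and $xe^{\theta_3x}$. That is impossible, because $x$ and $e^{\theta_3x}$ are algebraically independent.

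## G Auxiliary lemmas

**Lemma G.1 (Jin et al., 2021; see also Yin et al., 2022, Lemma D.3).** Suppose $|f(\widehat\theta_h,\phi)-\mathcal P_h\widehat V_{h+1}|\le\Gamma_h$ everywhere, for all $h$. Then $0\le\mathcal P_h\widehat V_{h+1}-\widehat Q_h\le2\Gamma_h$, and $v^\pi-v^{\widehat\pi}\le2\sum_h\mathbb E_\pi\Gamma_h$ for every $\pi$.

**Lemma G.2 (Mather division; Golubitsky and Guillemin, 1973, Chapter IV).** Let $P(t,a)$ be smooth near $(t_0,a_0)$, and suppose $P(\cdot,a_0)$ vanishes to order exactly $k$ at $t_0$. Then every smooth function can be written near $(t_0,a_0)$ as
$$q(t,a)P(t,a)+\sum_{j<k}c_j(a)(t-t_0)^j,$$
with $q$ and the $c_j$ smooth.

**Lemma G.3 (Weyl, 1921; see Eisenhart, 1927).** For a smooth torsion-free connection in dimension $d\ge3$, the curvature $R(u,v)w$ is the sum of a linear combination of $u,v,w$ and a tensor $\mathsf W(u,v)w$, the projective Weyl tensor. This tensor is antisymmetric in $u,v$, satisfies the first Bianchi identity, and has all traces zero. If $\mathsf W\equiv0$, every point has coordinates in which the geodesics are straight lines, that is, in which $\Xi(v)\parallel v$.
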